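# A Polynomial-Time (1+ε)-Speed Approximation Scheme for Weighted Non-Preemptive Throughput Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing a maximum-weight set of jobs that can be run non-preemptively on $m$ identical machines, each between its release time and its deadline. Im, Li, Moseley and Torng [SODA 2015] gave a quasi-polynomial-time algorithm that, on machines of speed $1+\epsilon$, collects a $1-\epsilon$ fraction of the unit-speed optimum. We obtain the same guarantee in deterministic polynomial time for every fixed $\epsilon>0$. The weights, the number of machines and the time horizon are arbitrary. To our knowledge, such a scheme was not known even for one machine and unit weights. As a consequence, we get a randomized polynomial-time $(1+\epsilon)$-speed $(1-1/e-\epsilon)$-approximation for weighted jobs on unrelated machines. Both results use the extra speed; we do not improve the known unit-speed ratios.

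## 1. Introduction

In *throughput maximization*, also called Job Interval Scheduling (JIS), we are given $m$ identical machines and $n$ jobs. Job $j$ has a weight $w_j>0$, an integer size $p_j$, and a window $(r_j,d_j]\subseteq(0,T]$ with integer endpoints. A selected job must run without interruption on one machine inside its window. The goal is to maximize the total weight of the selected jobs, and we write OPT for the optimum. The problem is strongly NP-hard already on one machine [14].

For unit weights, Chuzhoy, Ostrovsky and Rabani [10] obtained the ratio $1-1/e-\epsilon$ when $T$ is polynomial. Im, Li and Moseley [16] went past $1-1/e$ and removed the dependence on $T$. Later work [1, 20, 9] raised the ratio to $11/12-\epsilon$. These algorithms cut time into blocks and discard the few jobs that cross block boundaries, a step that fails when weights differ. For general weights, the best published polynomial-time ratio on one machine is still $1/2-\epsilon$ [4, 6], or $1/2$ when $T$ is polynomial [5].

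Im, Li and Moseley also showed that the ratio tends to $1$ as $m$ grows, and that this holds with weights if $T$ is polynomial. It is natural to ask whether a small amount of slack gives near-optimal throughput for *every* $m$. The standard model of slack is speed augmentation. On a machine of speed $s$, job $j$ takes time $p_j/s$. An *$s$-speed $\alpha$-approximation* uses $m$ such machines, respects all windows, and collects weight at least $\alpha\cdot\mathrm{OPT}$, where OPT is still measured at unit speed.

Bansal et al. [3] gave a polynomial-time $24$-speed $1$-approximation for throughput. Im, Li, Moseley and Torng [17] gave a $(1+\epsilon)$-speed $(1-\epsilon)$-approximation for the weighted problem, but it takes quasi-polynomial time. Recent papers [1, 20] still cite this as the known result for speed $1+\epsilon$.

### 1.1. Our Results

We show that polynomial time suffices.

**Theorem 1.1.** *For every fixed $\epsilon>0$, there is a deterministic $(1+\epsilon)$-speed $(1-\epsilon)$-approximation for weighted JIS on any number of identical machines. Its running time is $n^{O_\epsilon(1)}$ times a polynomial in the input length.*

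| weights | speed | ratio | time | source |
|---|---|---|---|---|
| unit | $1$ | $11/12-\epsilon$ | polynomial | [9] |
| arbitrary | $1$ | $1/2-\epsilon$ | polynomial | [4, 6] |
| arbitrary | $1+\epsilon$ | $1-\epsilon$ | quasi-polynomial | [17] |
| arbitrary | $1+\epsilon$ | $1-\epsilon$ | polynomial | Theorem 1.1 |

*Table 1.1. Guarantees on identical machines.*

On *unrelated* machines, the size of a job depends on the machine that runs it. Using Theorem 1.1 as a separation oracle gives the following.

**Theorem 1.2.** *For every fixed $\epsilon>0$, there is a randomized polynomial-time $(1+\epsilon)$-speed algorithm for weighted JIS on unrelated machines whose expected weight is at least $(1-1/e-\epsilon)\mathrm{OPT}$.*

### 1.2. Our Techniques

Like [17], we use a dynamic program over time intervals. A state must describe the jobs that run in the interval but whose windows extend beyond it. For polynomial time, this description must fit in $O(\log n)$ bits. There are three obstacles.

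**Too many job types.** After standard rounding, $\Theta(\log^2 n)$ pairs of size and weight can still matter in one interval. We solve a linear program in which each job seeks a long piece of its window, and we *increase* the sizes of the jobs that find space cheaply. The dual prices then bound the densities (weight per unit size) of the jobs with long windows. At suitable cut points, only $O(\log n)$ types remain. This step also removes the dependence on $T$, so it plays the role that flexible sequences play in [16].

**Jobs whose windows span the interval.** As observed in [16], these jobs can run anywhere in the interval. We group them by volume and move each group into the slots of larger jobs of the same density. This costs $O(\log n)$ bits and loses an $O(\epsilon/\log n)$ fraction of their weight per level.

**Jobs with one window endpoint inside the interval.** These correspond to the boundary placements that cause the loss in [16, 1]. At each cut we collect them into $O(\log n)$ *bundles*, each described by $O(1)$ bits on average. Bundles from successive cuts would accumulate. We therefore cut at a weighted median of their endpoints, which halves a potential that bounds the description length. If too many types cross the median, we instead isolate a dense interval around it, and this halves the same potential.

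### 1.3. Related Work

Hyatt-Denesik, Rahgoshay and Salavatipour [15] gave a unit-speed approximation scheme for unit weights when $m$ and the number of distinct sizes are constant. Our Lemma 3.1 is a relative of their trimming of window heads and tails. Reassigning slots among jobs is central in [1, 20, 9]. The discrete version, in which each job lists its possible intervals, is APX-hard [19].

We also use several classical ideas. The grouping steps come from bin packing [12, 18]. Guessing $O(\log n)$ quantities with $O(\log n)$ bits in total appears in [8]. The deterministic shifts are due to Chan [7], and isolating a dense cell resembles the shrinking step of [2]. The logarithmic objective of our LP is in the spirit of Eisenberg and Gale [11].

### 1.4. Organization

Section 2 preprocesses the instance. Sections 3 and 4 prove Theorem 1.1 for small and large $m$, respectively. Section 5 proves Theorem 1.2. A counting lemma is proved in Appendix A.

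## 2. Preprocessing

Let $\epsilon=1/k$, where $k\ge 64$ is a power of two. It suffices to achieve speed $1+O(\epsilon)$ and ratio $1-O(\epsilon)$. In the expression $O(\epsilon)$ the hidden constant is absolute. All other constants may depend on $\epsilon$.

Logarithms have base 2. Let $L=\max\{L_0,\lceil 2\log n\rceil\}$, where $L_0$ is a sufficiently large constant. Constants in bounds stated in terms of $L$ do not depend on $L_0$.

Time intervals are left-open and right-closed. A *cell* is an interval $(i2^e,(i+1)2^e]$ with $i,e\in\mathbb Z$. The interval in which a job runs is its *slot*. A set of slots fits on $m$ machines exactly when no time is covered more than $m$ times.

Let $W_j=d_j-r_j$. We discard the jobs with $p_j>W_j$, and then those lighter than $\epsilon/n$ times the largest weight. This loses at most $\epsilon\,\mathrm{OPT}$. After scaling, $1\le w_j\le kn$.

### 2.1. A Linear Program for Pricing Time

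Let $\ell_j$ be the smallest power of two that is at least $\max\{p_j,W_j/(4n)\}$. Let $\mathcal U_j$ be the set of cells of length at least $\ell_j$ inside the window of $j$, so $|\mathcal U_j|\le 8n$. We solve

$$\max \sum_j\sum_{u\in\mathcal U_j} w_j\log\frac{|u|}{\ell_j}\,x_{j,u}\quad\text{s.t.}\quad \sum_{u}x_{j,u}\le1\ \ \forall j,\qquad \sum_{j}\sum_{u\ni t}x_{j,u}\le 1\ \ \forall t,\qquad x\ge0 .$$

It is enough to impose the time constraints at the right endpoints of these cells. An optimal dual solution thus consists of numbers $y_j\ge0$ and a measure $\pi$ on at most $8n^2$ points, with

$$y_j+\pi(u)\ \ge\ w_j\log(|u|/\ell_j)\qquad\text{for all } j \text{ and } u\in\mathcal U_j. \tag{2.1}$$

**Lemma 2.1.** *The total mass of $\pi$ is at most $4\,\mathrm{OPT}$.*

*Proof.* By complementary slackness, the total mass is $\sum x_{j,u}\pi(u)$, and (2.1) is tight whenever $x_{j,u}>0$. Consider such a pair. If $|u|=\ell_j$, then $\pi(u)=0$. Otherwise, (2.1) shows that each half of $u$ has mass at least $\pi(u)-w_j$, so $\pi(u)\le 2w_j$.

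It remains to show $\sum w_jx_{j,u}\le 2\,\mathrm{OPT}$, for which we use the argument of [5]. Choose $N$ with $Nx$ integral, take $Nx_{j,u}$ copies of each pair $(j,u)$, and scan the copies by left endpoint. A copy overlaps, or shares its job with, at most $2N-2$ earlier copies. Hence the copies split greedily into $2N$ classes. Since $|u|\ge p_j$, each class yields a schedule on one machine. ∎

### 2.2. Padding the Jobs

Let $q_j=\ell_j2^{\lfloor y_j/w_j\rfloor}$. Call $j$ *padded* if $\epsilon^3q_j>p_j$, and define

$$p'_j=\begin{cases}\epsilon^3q_j&\text{if $j$ is padded,}\\ (1-4\epsilon)p_j&\text{otherwise.}\end{cases}$$

In both cases $q_j\le 2k^3p'_j$, and therefore $W_j=O(np'_j)$. We first show that the longer jobs can be accommodated.

**Lemma 2.2.** *Every job has $p'_j\le W_j$, and the instance with sizes $p'_j$ has a schedule of weight $(1-O(\epsilon))\mathrm{OPT}$.*

*Proof.* We give each padded job $j$ a probability distribution $z_j$ on cells of length at least $q_j$ in its window. In particular, this shows $p'_j\le W_j$.

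- If $y_j>0$, take $z_{j,u}=x_{j,u}$. By complementary slackness these values sum to $1$, and every cell in the support has $\log(|u|/\ell_j)\ge y_j/w_j$.
- If $y_j=0$, then $\ell_j=q_j>2p_j$, so $\ell_j<W_j/(2n)$. The window contains at least $n$ cells of length $\ell_j$, and we let $z_j$ be uniform on them.

Thus $\sum_j\sum_{u\ni t}z_{j,u}\le2$ for every $t$.

We modify each machine of an optimal schedule separately. An unpadded job $i$ with slot $(A,B]$ gets the new slot $(A+2\epsilon p_i,B-2\epsilon p_i]$. Each padded job $j$ on the machine independently draws a cell $u$ from $z_j$ and a uniform point $s$ in the second quarter of $u$. Its tentative slot is $(s,s+p'_j]\subseteq u$.

Suppose this tentative slot lies inside the old slot $(A,B]$ of an unpadded job $i$ with $p'_j\le\epsilon p_i$. Then we move it. If the old slot of $j$ is to the left of $(A,B]$, the new slot starts at $A+\epsilon(s-A)$. Otherwise it ends at $B-\epsilon(B-s-p'_j)$. The slot has moved toward the old slot of $j$, so it stays in the window. It now lies in one of the two freed ends of $(A,B]$. All other tentative slots are kept.

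Fix a time $t$, and let $(A,B]$ be the old unpadded slot containing it, if there is one. If the new slot of a padded job $j$ contains $t$, then $s$ is within distance $p'_j/\epsilon\le\epsilon^2|u|$ of one of the points
$$t,\qquad A+(t-A)/\epsilon,\qquad B-(B-t)/\epsilon .$$
For each of these points, given $u$, this has probability at most $8\epsilon^2$, and probability zero unless the point lies in $u$. So the expected number of padded jobs covering $t$ is at most $48\epsilon^2$.

Discard job $i$ if its new slot meets that of another padded job $j$ with $p'_j\ge\epsilon p'_i$. The slot of such a $j$ contains one of $k+1$ equally spaced points of the closed slot of $i$. By independence, $i$ is discarded with probability at most $48\epsilon^2(k+1)=O(\epsilon)$.

The remaining slots are disjoint. Of two overlapping padded jobs, the shorter one was discarded. A padded job $j$ with $p'_j<\epsilon p'_i$ cannot meet the new slot of an unpadded job $i$. Indeed, either $j$ was moved into a freed end, or it reaches less than $\epsilon p_i$ into the old slot of $i$. ∎

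Call $j$ *loose* if $W_j\ge k^8p'_j$, and *tight* otherwise. Let $\rho'_j=w_j/p'_j$ and $s_j=\log(W_j/p'_j)$. The purpose of padding is the next bound. It covers all loose jobs in the input, whether or not an optimal schedule uses them.

**Lemma 2.3.** *For each loose job $j$, let $P_j$ be an interval of length at most $2kW_j$ containing its window. Then, with an empty maximum read as $0$,*
$$\int\max\{\rho'_js_j:\ j\text{ loose},\ t\in P_j\}\,dt=O(L\cdot\mathrm{OPT}).$$

*Proof.* For a cell $u$, let $\beta(u)$ be the smaller of the $\pi$-masses of its two halves. Charge $\beta(u)$ to the half with fewer support points. Each point is charged at most $\log(8n^2)$ times. By Lemma 2.1, the function $f(t)=\sum_{u\ni t}\beta(u)/|u|$ satisfies
$$\int f=\sum_u\beta(u)=O(L\cdot \mathrm{OPT}).$$

Let $j$ be loose. By (2.1), every cell of length $4q_j$ in its window has mass at least $w_j$. So every cell $u$ in the window with $|u|\ge8q_j$ has
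$$\beta(u)/|u|\ge w_j/(8q_j)\ge\rho'_j/(16k^3).$$
The window contains a cell $u_j$ of length more than $W_j/4$. Each $t\in u_j$ lies in at least $s_j-4\log k\ge s_j/2$ cells $u\subseteq u_j$ with $|u|\ge 8q_j$. Hence $f\ge\rho'_js_j/(32k^3)$ on $u_j$.

The interval $P_j$ lies in the concentric dilation of $u_j$ by the factor $16k$. Dilating each of finitely many intervals by a factor $c\ge1$ multiplies the measure of their union by at most $c$, since each dilation stays inside the dilation of its connected component. Thus, for every $z>0$, the set where the integrand exceeds $z$ has measure at most $16k\,|\{t: f(t)>z/(32k^3)\}|$. Integrating over $z$ proves the lemma. ∎

### 2.3. Rounding

Let $h_j$ be the power of two in $[kW_j,2kW_j)$. Translate all windows by $i\cdot\max_jh_j/(k+1)$, where $i\in\{0,\dots,k\}$. Keep job $j$ only if its window now lies in a cell of length $h_j$. We call this its *home cell* $P_j$. Since $k+1$ is odd, a uniformly random $i$ makes the translation modulo $h_j$ uniform over $k+1$ equally spaced values. So $j$ is lost for at most two values of $i$. The algorithm tries them all.

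A number $a2^e$ with integers $k\le a<2k$ and $e$ is called *round*, and $2^e$ is its *grain*. Replace $p'_j$ by the largest round number not exceeding $(1-\epsilon)p'_j$, which is at least $(1-2\epsilon)p'_j$. From now on, a slot must start at a multiple of the grain of its length. Every old slot contains a new one. Trim each window to multiples of the grain, which removes no slot. Finally, round each weight down so that the *density* (weight divided by size) is a power of $1+\epsilon$.

We now write $p_j$, $w_j$ and $\rho_j=w_j/p_j$ for the rounded values. The *type* of $j$ is $(p_j,\rho_j)$. Let $S_j=\lceil\log(|P_j|/p_j)\rceil$. For some translation, the rounded instance has optimum $(1-O(\epsilon))\mathrm{OPT}$ or more. For every translation it has the following properties.

- **(P1)** Weights lie in $[1/2,kn]$. Also $|P_j|=O(np_j)$ and $1\le S_j\le L$.
- **(P2)** If $j$ is tight, then $|P_j|\le4k^9p_j$. If $j$ is loose, its first and last possible start times differ by at least $|P_j|/(3k)$.
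- **(P3)** $\int\max\{\rho_jS_j: j\text{ loose},\ t\in P_j\}\,dt=O(L\cdot\mathrm{OPT})$.

Property (P3) follows from Lemma 2.3, because $\rho_j\le2\rho'_j$ and $S_j\le2s_j$ for loose jobs.

Every rounded size is at least $1-6\epsilon$ times the original size. So a schedule of the rounded instance gives a schedule of the original jobs at speed $1/(1-6\epsilon)$. It remains to find a near-optimal schedule of the rounded instance, which needs no further speed.

## 3. Proof of Theorem 1.1 when $m<k^3$

### 3.1. Aligning the Windows

Let $h=\lceil3\log L\rceil$ and $H=kh$, so $H=O(\log L)$ and $H\le L$. Choose an offset $e_0\in\{0,h,\dots,(k-1)h\}$; the algorithm tries them all. A *base length* is a number $2^e$ with $e\equiv e_0\pmod H$, and a *base cell* is a cell of such a length. For an interval $I$, let $\Lambda(I)$ be the largest base length strictly smaller than $|I|$.

Discard each loose job with $|P_j|\le2^h\Lambda(P_j)$. A loose job is discarded for exactly one offset, so some offset loses at most an $\epsilon$ fraction of the optimum. Each remaining loose job has $\Lambda(P_j)\le|P_j|/L^3$. Trim its window so that both endpoints are multiples of $\Lambda(P_j)$ as well as of its grain.

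**Lemma 3.1.** *Trimming decreases the optimum by at most $\epsilon\,\mathrm{OPT}$.*

*Proof.* Let $A_j$ be the closed interval between the first and last start times of a loose job $j$ after trimming. By (P2), $|A_j|\ge|P_j|/(4k)$. So every old start time is within distance $\eta|A_j|$ of $A_j$, where $\eta=4k/L^3$.

Fix a schedule and a type $\tau=(p,\rho)$. Let $U_\tau$ be the union of the home cells of the loose jobs of this type. We rematch the scheduled loose jobs of type $\tau$ to their slots, respecting the new windows.

Let $Y$ be a set of these jobs, and consider the components $C$ of $\bigcup_{j\in Y}A_j$. If the old slot of a job in $Y$ suits no job of $Y$, it starts outside some $C$ but within distance $\eta|C|$ of it. The endpoints of $C$ are multiples of the grain, which exceeds $p/(2k)$. So there are at most $4k\eta|C|/p$ such start times, each used by at most $m$ slots. By the deficiency form of Hall's theorem, we lose at most $4km\eta|U_\tau|/p$ jobs, of total weight at most $4km\eta\rho|U_\tau|$.

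By (P1), each density occurs with $O(L)$ sizes, and the densities form a geometric sequence. Hence (P3) gives $\sum_\tau\rho|U_\tau|=O(L^2\,\mathrm{OPT})$. The total loss is $O(\mathrm{OPT}/L)$, which is at most $\epsilon\,\mathrm{OPT}$ for large $L_0$. ∎

For a loose job, let $\theta_j=\delta\rho_jS_j/L$. Let $\theta(t)=\max\{\theta_j:j\text{ loose},\ t\in P_j\}$. By (P3) and $m<k^3$, we can fix the constant $\delta\in(0,1)$ so that
$$m\int\theta(t)\,dt\le\epsilon\,\mathrm{OPT}.\tag{3.1}$$
Thus we can afford to give up jobs that run at a density below $\theta$.

### 3.2. The Dynamic Program

Each base cell consists of $2^H$ base cells of the next smaller length, called its *leaves*. A *region* is an interval $R$ made of at least two leaves of one base cell, called the *root* of $R$. These leaves have length $\Lambda(R)$. A single leaf is again a region, with itself as root.

A *split* divides $R$ into between two and five *parts* $R_i$ by cutting at leaf boundaries. Each part is a region. Let $J(R)$ be the set of jobs whose windows lie in $R$. The jobs of $J(R)$ that belong to no $J(R_i)$ are *cut* by the split.

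A *proxy* is an artificial job that has the type of some real job and a window of its own. An *item* is a job or a proxy. In Section 3.3 we define, for each region, a polynomial-size family of *admissible* multisets of at most $n$ proxies.

**Definition 3.2.** *A subproblem is a triple $(R,F,D)$, where:*

- *$R$ is a region;*
- *$F$ is a multiset of slots whose lengths are job sizes, each with an endpoint of $R$ in its interior, covering no time of $R$ more than $m$ times;*
- *$D$ is an admissible multiset of proxies with windows in $R$.*

*A solution gives slots to some items of $J(R)\cup D$, inside their windows. Together with $F$, these slots must cover no time of $R$ more than $m$ times. Its weight is the total weight of the scheduled items.*

A *transition* consists of a split, an admissible multiset $D_i$ for each part, and a multiset $X$ of slots in $R$. Each slot of $X$ is labeled with a job type of its length and has a cut point in its interior. We require that $F\cup X$ cover no time of $R$ more than $m$ times. Let $F_i$ consist of the members of $F\cup X$ that meet $R_i$. Then $(R_i,F_i,D_i)$ is a subproblem.

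A transition offers *seats*, each with a type and a window. Every slot of $X$ is a seat whose window is the slot itself. Every proxy of $D_i$ is a seat. A seat whose window is all of $R_i$ may be replaced, repeatedly, by two seats of half the size with the same density and window.

A cut job or a proxy of $D$ may take a seat of its own type if its window contains that of the seat. Each seat holds at most one item. The *gain* of the transition is the largest total weight that can be seated.

A region $R$ is *live* if it meets the window of some job of size at most $|R|$. If $R$ is not live, set $\mathrm{val}(R,F,D)=0$. Otherwise let
$$\mathrm{val}(R,F,D)=\max_{\text{transitions}}\Big(\text{gain}+\sum_i\big(\mathrm{val}(R_i,F_i,D_i)-w(D_i)\big)\Big).\tag{3.2}$$
The algorithm solves $(R_0,\emptyset,\emptyset)$, where $R_0$ is the smallest base cell containing all windows.

**Lemma 3.3.** *Suppose the admissible multisets of each region can be listed in polynomial time. Then we can compute, in polynomial time, a schedule of weight at least $\mathrm{val}(R_0,\emptyset,\emptyset)$.*

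*Proof.* We build solutions of weight at least val by induction. Take a best transition and solutions of its subproblems. Halving a slot yields two valid slots of half the size, because the grain is halved too. So the items seated in a scheduled proxy can replace it, and the items seated in $X$ can use those slots. We drop the items seated in an unscheduled proxy; they weigh at most as much as that proxy. The resulting solution has weight at least (3.2).

For the running time, note that the number of relevant base lengths is polynomial in the input length. By (P1), the window of $j$ meets $O(n)$ base cells of any given length at least $p_j$. Each root has at most $2^{2H}$ regions. Hence there are polynomially many live regions.

A region has at most $2^{4H}$ splits. Since $|F|\le 2m$ and $|X|\le4m$, and a given point is interior to at most $2k$ slots of each size, there are $n^{O(1)}$ choices of $F$ and $X$.

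It remains to compute the gain. A *chain* is a maximal set of types that have equal density and whose sizes differ by powers of two. Different chains do not interact. We process a chain by decreasing size. For each part $R_i$, we record the number of unused seats of the current size with window $R_i$, capped at $2n$. At each size we try all numbers of such seats to keep, solve a bipartite matching problem, and halve the other seats. ∎

### 3.3. Admissible Multisets

The *floor* of a region is $\lambda(R)=\min_{t\in R}\theta(t)$. Let $\mathcal T(R)$ be the set of types $(p,\rho)$ of loose jobs with
$$p\le|R|,\qquad\rho\ge\lambda(R),\qquad\delta\rho\cdot\max\{1,\log(\Lambda(R)/p)\}\le16L\,\lambda(R).\tag{3.3}$$
This set is empty if $\lambda(R)=0$. In general, the further a density is above the floor, the fewer sizes it has in $\mathcal T(R)$.

**Lemma 3.4.** *The set $\mathcal T(R)$ meets $O(\log L)$ chains $C$. Moreover,*
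$$\sum_{(p,\rho)\in\mathcal T(R)}\sqrt{\rho/\lambda(R)}=O(L)\qquad\text{and}\qquad\sum_C\sqrt{|C\cap\mathcal T(R)|}=O(\sqrt L).$$
*In particular, $|\mathcal T(R)|=O(L)$.*

*Proof.* By (3.3), $1\le\rho/\lambda(R)\le16L/\delta$. For each integer $c\ge0$, there are $O(1)$ chains with $2^c\le\rho/\lambda(R)<2^{c+1}$. Since $|R|\le2^H\Lambda(R)$, each of them has $O(H+L/2^c)$ types in $\mathcal T(R)$. Summing over $c\le\log(16L/\delta)$ bounds the two sums by $O(H\sqrt L+L)$ and $O(\sqrt H\log L+\sqrt L)$. ∎

Next we name the jobs that have a window endpoint inside a part. Consider a split of $R$, a part $R_i$, and a type in $\mathcal T(R)$. They determine two *lists*. The first holds the loose cut jobs of this type whose release time is interior to $R_i$. The second holds those whose deadline is interior to $R_i$.

Within a list, the intersections of the windows with $R_i$ are nested. We sort the list from the longest intersection to the shortest, breaking ties by job index. A cut job lies in at most two lists of the split. By Lemma 3.4, we can fix $M=O(L)$ such that every split has at most $M$ lists.

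A *history* of $R$ is a sequence of at most $2H$ successive splits leading from its root to $R$. Each split is labeled with a power of two $\omega\in[\epsilon/(4M),kn^2]$.

**Definition 3.5.** *Given a history of $R$, a bundle is specified by:*

- *a split of the history, with label $\omega$; the number $\alpha$ of later splits is the* age *of the bundle;*
- *a list of that split for the part containing $R$; let $w$ be the weight of each job in it;*
- *integers $g\ge0$ and $1\le\nu\le k$; let $b=2^g\lceil\omega/w\rceil$;*
- *a multiplicity, which is a positive multiple of $\lceil\epsilon b/2^{\alpha}\rceil$ and is at most $b$.*

*The bundle consists of that many copies of the job at position $\nu b$ of the list, as proxies with windows intersected with $R$. This job must exist. The* cost *of the bundle is $2+g+\alpha$.*

Let $K$ be a sufficiently large constant.

**Definition 3.6.** *A multiset of at most $n$ proxies is admissible for $R$ if it is a union of the following three multisets.*

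1. **Tight proxies.** *There are at most $KH$ of them. Each has size in $[\Lambda(R)/(4k^9),|R|]$. Each endpoint of its window is an endpoint of $R$ or a multiple of its grain.*
2. **Spanning proxies.** *They have window $R$ and types in $\mathcal T(R)$. For each chain that occurs, with density $\rho$, there is a round number $v$ with $1/(4kL)\le\rho v\le kn^2$. Each size $p$ of the chain occurs $c_p\max\{1,v/p\}$ times, where the integers $c_p\ge0$ sum to at most $2kL$.*
3. **Bundles.** *These form a set of bundles, for a single history of $R$, of total cost at most $KL$.*

**Lemma 3.7.** *Each region has $2^{O(L)}$ admissible multisets, and they can be listed in polynomial time.*

The proof is a direct count and appears in Appendix A.

### 3.4. Following an Optimal Schedule

Let $\sigma^*$ be an optimal schedule of the trimmed instance. We construct transitions that retain almost all of its weight. The construction starts from $(R_0,\emptyset,\emptyset)$ with the solution $\sigma^*$.

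At each subproblem $(R,F,D)$ that we reach, we have a solution $\sigma$ that schedules all of $D$. We maintain two invariants.

- **(I1)** The proxies of $D$ *represent* disjoint nonempty sets of jobs. A proxy weighs as much as its set. Each job in the set is no larger than the proxy, and its window contains that of the proxy.
- **(I2)** A tight proxy represents one tight job outside $J(R)$, and is a copy of that job with its window intersected with $R$. The other proxies, called loose, have types in $\mathcal T(R)$. Each of them is spanning or belongs to a bundle for the history of splits actually made. The window of a bundle is a proper prefix or suffix of $R$. Its inner endpoint, the *tip*, is a leaf boundary.

If $R$ is not live, then $\sigma$ is empty by (I1), and we stop. Otherwise we perform six steps. To *delete* an item means to remove it from $\sigma$.

**Step 1: Deleting items of low density.** Delete every loose item whose density is less than the minimum of $\theta$ on its slot. Afterwards, a loose item scheduled inside any region $R'$ has density at least $\lambda(R')$.

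**Step 2: Choosing the split.** A bundle of density $\rho$ has *potential*
$$(2+g+\alpha)\cdot(\rho/\lambda(R))^{1/4}.$$
Let $\Phi$ be the total potential of the bundles of $D$.

We choose two *targets* among the leaf boundaries interior to $R$. The first is a median of the tips: those strictly to its left carry potential at most $\Phi/2$, and so do those strictly to its right. The second is a leaf boundary closest to the midpoint of $R$.

A *wall* is the home cell of a loose job with $\theta_j>16\lambda(R)$. If a target is interior to no wall, we cut there. Otherwise we take the largest wall that has the target in its interior, and cut at those of its endpoints that are interior to $R$.

Such a wall is longer than a leaf, so its endpoints are leaf boundaries. It does not contain $R$, by the definition of $\lambda(R)$. Hence we make between one and four cuts. By maximality of the chosen walls, no cut point is interior to a wall. Moreover,

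$$\text{if a target is interior to a part } R_i, \text{ then } R_i \text{ lies in a wall and } \lambda(R_i)>16\lambda(R).\tag{3.4}$$

Let $j$ be a loose cut job. Its home cell has a cut point in its interior, so $\theta_j\le 16\lambda(R)$ and $|P_j|>\Lambda(R)$. The second inequality gives $\Lambda(P_j)\ge\Lambda(R)$, so the window of $j$ ends at leaf boundaries. Together they give
$$\delta\rho_j\max\{1,\log(\Lambda(R)/p_j)\}\le\delta\rho_jS_j=L\theta_j\le16L\lambda(R).$$
So if $j$ is scheduled, its type is in $\mathcal T(R)$, by Step 1.

Furthermore, $\Lambda(R_i)\le\Lambda(R)$ and $\lambda(R_i)\ge\lambda(R)$. By Step 1 again, every loose cut job or loose proxy scheduled inside $R_i$ has its type in $\mathcal T(R_i)$. All loose proxies created for $R_i$ below have such types.

**Step 3: Creating new bundles.** Suppose a list of a part $R_i$ contains a job scheduled inside $R_i$ and an earlier job that is unscheduled. Then give the slot to the earlier job, and repeat while possible. This ends, since each exchange decreases the sum of the positions of jobs in the lists of the parts where they run.

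Now each list of $R_i$ has a prefix of scheduled jobs that includes all of its members running inside $R_i$. Let $N$ be the length of this prefix, and $w$ the weight of each job in the list.

Let $\Omega$ be the total weight of the scheduled loose cut jobs. Then $\sum_{\text{lists}}Nw\le2\Omega$. If $\Omega=0$, label the split arbitrarily and go to Step 4. Otherwise label it with the power of two $\omega$ such that $\omega\le\epsilon\Omega/M<2\omega$.

For each list, take the smallest $g\ge0$ such that $b=2^g\lceil\omega/w\rceil\ge\epsilon N$. If $g>0$, then $b<2\epsilon N$. So in all cases
$$(b-1)w\le\omega+2\epsilon Nw,\qquad2^g\le1+2\epsilon Nw/\omega.\tag{3.5}$$

Let $n_1<\dots<n_s\le N$ be the positions of the members running inside $R_i$. For $1\le l\le s-b+1$, move the job at position $n_l$ to the slot of the job at position $n_{l+b-1}$. Delete the other members, of which there are at most $b-1$.

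For a moved job, let $\nu=\lceil n_l/b\rceil$. Then
$$n_l\le\nu b\le n_{l+b-1}\le N.$$
So the window of the job at position $\nu b$, intersected with $R_i$, contains the new slot and lies in the window of the moved job. Replace the moved job by a proxy with this window. This creates at most $N/b\le k$ bundles of age $0$ for the list, each with at most $b$ members.

**Step 4: Passing on old bundles.** Consider a bundle of $D$ whose tip is interior to $R_i$. Its members running inside $R_i$ are replaced by copies with windows intersected with $R_i$. They form a bundle of $R_i$ whose age is larger by one.

Then, in every old or new bundle, delete the fewest members needed to make the multiplicity a multiple of $\lceil\epsilon b/2^\alpha\rceil$. This deletes fewer than $\epsilon b/2^\alpha$ members. Empty bundles are dropped.

A part that is a single leaf gets no bundle, since tips are leaf boundaries. Every other part has the same root as $R$, and its history extends that of $R$.

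**Step 5: Creating spanning proxies.** Consider the loose cut jobs and loose proxies of $D$ that run inside $R_i$ and were not handled in Steps 3 and 4. Their windows contain $R_i$. We treat each chain separately.

Let $V>0$ be the total size of these items in the chain, and let $\rho$ be their density. Choose $v$, equal to a size of the chain times a power of two, with $v\le V/(kL)<2v$. Each item larger than $v$ is replaced by a proxy of the same type with window $R_i$.

Sort the other items by non-increasing size. Each size divides $v$ and all earlier sizes. So the sequence breaks into consecutive groups $G_1,G_2,\dots$ of total size exactly $v$, and a remainder of size less than $v$.

For each group $G_l$ with $l\ge2$, let $p$ be the smallest size in $G_{l-1}$. Create $v/p$ proxies of type $(p,\rho)$ with window $R_i$, and schedule them by subdividing the slots of $G_{l-1}$. The sizes in $G_l$ divide $p$ and sum to $v$. Hence the items of $G_l$ exactly fill seats obtained from these proxies by halving.

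Delete the items of $G_1$ and of the remainder. Their weight is at most $2\rho v\le2\rho V/(kL)$.

**Step 6: Tight items and crossing slots.** Replace each tight cut job or tight proxy running inside $R_i$ by a copy with its window intersected with $R_i$. Let $X$ consist of the occupied slots that have a cut point in their interior, labeled with the types of their items.

Let $D_i$ be the multiset of proxies created for $R_i$. Let $\sigma_i$ consist of these proxies and the scheduled jobs of $J(R_i)$. A new proxy represents the cut jobs seated in it, together with the jobs represented by the proxies seated in it. Then (I1) and (I2) hold in every part, and we continue there.

### 3.5. Analysis

We first check that the dynamic program considers these transitions.

**Lemma 3.8.** *The construction makes at most $2H$ splits on the way from a root to one of its leaves.*

*Proof.* Apply (3.4) to the second target. Either the part has at most half as many leaves as $R$, rounded up, or it lies in a wall. In the latter case the smallest cell containing the region becomes strictly smaller, since the wall does not contain $R$. Each event can occur at most $H$ times. ∎

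**Lemma 3.9.** *Every multiset $D_i$ constructed above is admissible for $R_i$.*

*Proof.* By (I1), $|D_i|\le n$.

Consider a tight proxy representing job $j$. The window of $j$ has an endpoint of $R_i$ in its interior, so $|P_j|>\Lambda(R_i)$. By (P2), its size is in the required range, which contains $O(H)$ round numbers. Its slot lies within distance $4k^9p_j$ of that endpoint. Hence there are $O(1)$ tight proxies of each size, and $O(H)$ in total.

In Step 5, the number of groups plus the number of items larger than $v$ is at most $V/v<2kL$. Also $1/2\le\rho V\le kn^2$. So the spanning proxies have the required form.

For the bundles, Lemma 3.8 bounds the length of the history. Their total cost is at most their total potential, because their densities are at least the floor. We show by induction that the total potential is at most $KL$.

When a bundle ages, its cost grows by a factor of at most $3/2$. Apply (3.4) to the first target. There are two cases.

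- The target is not interior to $R_i$. Then the bundles passed to $R_i$ carried potential at most $\Phi/2$, and the floor has not decreased.
- The floor has grown by a factor of more than $16$. This halves the factor $(\rho/\lambda)^{1/4}$ of every bundle.

In both cases, the old bundles contribute at most $3\Phi/4$ in $R_i$.

The new bundles contribute at most
$$k\sum_{\text{lists}}(2+g)\Big(\frac{\rho}{\lambda(R)}\Big)^{1/4}\le k\sum_{\text{lists}}\Big(5\cdot2^g+\sqrt{\rho/\lambda(R)}\Big),$$
where we used $xy\le x^2+y^2$ and $(2+g)^2\le5\cdot2^g$. By (3.5),
$$\sum_{\text{lists}}2^g\le M+4\epsilon\Omega/\omega\le9M.$$
Each type has at most ten lists, so the square roots sum to $O(L)$ by Lemma 3.4. Thus, for large enough $K$, the new bundles contribute at most $KL/4$. This completes the induction. ∎

**Lemma 3.10.** *The total deleted weight is at most $\epsilon\,\mathrm{OPT}+21\epsilon\,w(\sigma^*)$.*

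*Proof.* For a time $t$, count the slots covering $t$ in the current solutions and in the sets $X$ fixed so far. This count is at most $m$ initially, and no step increases it. A deletion in Step 1 decreases it by one throughout the deleted slot. So every time lies in at most $m$ slots deleted in Step 1. Each such item weighs at most the integral of $\theta$ over its slot. By (3.1), Step 1 loses at most $\epsilon\,\mathrm{OPT}$ overall.

The values $\Omega$ of all splits sum to at most $w(\sigma^*)$. This is because a job is cut only once, and the exchanges in Step 3 involve only cut jobs and preserve weight.

During its whole life, a bundle loses fewer than $\sum_{\alpha\ge0}\epsilon b/2^\alpha=2\epsilon b$ members in Step 4. We charge this to the split that created it. By (3.5), Steps 3 and 4 charge a split at most
$$\sum_{\text{lists}}\Big((b-1)w+\frac Nb\cdot2\epsilon bw\Big)\le\sum_{\text{lists}}(\omega+4\epsilon Nw)\le9\epsilon\Omega.$$
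These charges sum to at most $9\epsilon\,w(\sigma^*)$.

Step 5 deletes at most a $2/(kL)$ fraction of the weight it handles. Consider a loose job $j$ that is scheduled after the exchanges at the split that cuts it. From that split on, it is handled along one path of regions, directly or through a proxy. These regions satisfy $2^{-H}p_j\le\Lambda(R)<|P_j|$, so $\Lambda(R)$ takes at most $S_j/H+2$ values. By Lemma 3.8, $j$ is handled at most $2S_j+4H\le6L$ times. Hence Step 5 loses at most $12\epsilon\,w(\sigma^*)$. ∎

In each constructed transition, all seats are filled, so the gain is at least $w(X)+\sum_iw(D_i)$. By Lemma 3.9 and (3.2),
$$\mathrm{val}(R,F,D)\ge w(X)+\sum_i\mathrm{val}(R_i,F_i,D_i).$$
On the other hand, $w(X)+\sum_iw(\sigma_i)$ equals $w(\sigma)$ minus the weight deleted at $R$. Induction and Lemma 3.10 give
$$\mathrm{val}(R_0,\emptyset,\emptyset)\ge(1-21\epsilon)\,w(\sigma^*)-\epsilon\,\mathrm{OPT}.$$
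For the best translation and offset, $w(\sigma^*)\ge(1-O(\epsilon))\mathrm{OPT}$. With Lemmas 3.3 and 3.7, this proves Theorem 1.1 when $m<k^3$.

## 4. Proof of Theorem 1.1 when $m\ge k^3$

Here we apply the rounding of Im, Li and Moseley [16, Section 5] to the instance of Section 2.3. We include a second-moment version of their argument, which is easy to derandomize.

By (P1), each job has $O(n)$ slots. So we can solve the LP that has a variable $x_{j,I}$ for each job $j$ and each of its slots $I$, and maximizes $\sum w_jx_{j,I}$. Its constraints allow total value at most $1$ for each job and load at most $m$ at each time.

Each job independently picks at most one slot, choosing $I$ with probability $(1-\epsilon)x_{j,I}$. Let $Y_{j,I}$ indicate this choice. Let $Z_{j,I}$ count the other jobs whose chosen slots cover the moment just after the start of $I$. We keep $j$ in its chosen slot $I$ if $Z_{j,I}<m$. The result is feasible: among any $m+1$ chosen slots with a common point, one that starts last is not kept.

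We have $\mathbf E Z_{j,I}\le(1-\epsilon)m$ and $\mathrm{Var}\,Z_{j,I}\le m$. So the kept weight is always at least
$$\sum_{j,I}w_jY_{j,I}\Big(1-\frac{(Z_{j,I}-\mathbf EZ_{j,I})^2}{\epsilon^2m^2}\Big).$$
Since $Y_{j,I}$ and $Z_{j,I}$ are independent and $\epsilon^2m\ge k$, this expression has expectation at least $(1-\epsilon)^2$ times the LP value. It is a polynomial of degree three in the indicators. Hence the method of conditional expectations finds choices that attain at least its expectation in polynomial time. This completes the proof of Theorem 1.1.

## 5. Proof of Theorem 1.2

We follow the approach of Fleischer et al. [13]. Call a set of jobs *fast* for machine $i$ if it can be scheduled on $i$ at speed $1+\epsilon$. The configuration LP chooses a distribution over fast sets for each machine and uses each job at most once in total. For a number $z$, consider its dual in the feasibility form
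$$v,y\ge0,\qquad\sum_iv_i+\sum_jy_j\le z,\qquad v_i\ge\sum_{j\in S}(w_j-y_j)\quad\text{for all $i$ and all $S$ fast for $i$}.$$

We run the ellipsoid method on this system. To separate a point, we apply Theorem 1.1 to each machine, with weights $w_j-y_j$ on the jobs where this is positive, and test the returned set. Suppose no test fails. Then $(v/(1-\epsilon),y)$ satisfies the constraint of every set that is feasible at unit speed. Summing over the machines of an optimal schedule gives $\mathrm{OPT}\le z/(1-\epsilon)$.

So for $z<(1-\epsilon)\mathrm{OPT}$, the method ends with polynomially many fast sets, each with a schedule, that make the system infeasible. By duality, the configuration LP restricted to these sets has value at least $z$. Trying powers of $1+\epsilon$ for $z$ yields a solution of value $(1-O(\epsilon))\mathrm{OPT}$ or more.

Each machine now samples a set independently, and we keep one copy of each sampled job. A job used to total extent $x\le1$ is scheduled with probability at least $1-e^{-x}\ge(1-1/e)x$. Rescaling $\epsilon$ proves the theorem.

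## Appendix A. Proof of Lemma 3.7

We count the three parts of Definition 3.6 separately. Recall that $H=\Theta(\log L)$, so $2^{O(H^2)}=2^{O(L)}$.

*Tight proxies.* There are $O(H)$ possible sizes, and $O(L)$ densities for each size by (P1). The grain is at least $\Lambda(R)/(8k^{10})$, so there are $2^{O(H)}$ possible windows. Choosing at most $KH$ proxies gives $2^{O(H^2)}$ possibilities.

*Spanning proxies.* For nonnegative integers $x$ and $y$,
$$\binom{x+y}{x}=\sum_i\binom xi\binom yi\le\sum_i\frac{(xy)^i}{(i!)^2}\le e^{2\sqrt{xy}}.$$
Consider a chain with $s$ types in $\mathcal T(R)$. There are $O(L)$ choices of $v$, and at most $\binom{2kL+s}{s}\le e^{2\sqrt{2kLs}}$ choices of the integers $c_p$. By Lemma 3.4, the product over all chains is $L^{O(\log L)}\,2^{O(L)}=2^{O(L)}$.

*Bundles.* There are $2^{O(H^2)}$ histories; fix one. For given $g$ and $\alpha$, there are at most $M$ lists, $k$ values of $\nu$, and $k2^\alpha$ multiplicities. Therefore
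$$\sum_{\text{bundles }B}4^{-\mathrm{cost}(B)}\le\sum_{g,\alpha\ge0}Mk^22^\alpha4^{-(g+\alpha)}=O(L).$$
The number of sets of bundles of total cost at most $KL$ is thus at most
$$4^{KL}\prod_B\big(1+4^{-\mathrm{cost}(B)}\big)=2^{O(L)}.$$

The first two parts can be listed directly. For the third, only $L^{O(1)}$ bundles have cost at most $KL$, and every subset of an allowed set is allowed. So backtracking lists all allowed sets in polynomial time. ∎
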